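# Dense blocking of nested bilinear algorithms: communication below the rank expansion bounds with a preprocessed operand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank expansion yields communication lower bounds for a fixed set of bilinear products. We ask whether these bounds belong to the problem or only to the algorithm. Take any bilinear algorithm in characteristic zero with $R$ products and two inputs of length less than $R$. We show that its $n$-fold nesting can be rewritten, using $(1+2^{-\delta n})R^n$ products, as a collection of dense blocks of any shape with at most $2^{\delta n}$ entries. Here $\delta>0$ is a small constant and $n$ is large. We apply this to multidimensional convolution and to matrix-vector-like contractions of symmetric tensors, when the large operand has $\Delta$ independent entries and is preprocessed and stored on $P$ processors. Suppose that $P$ and $\Delta/P$ are large. If nothing redundant is stored, we prove that the known bounds $\Omega((\Delta/P)^\theta)$ hold for every straight-line algorithm. With a vanishing fraction of extra storage and products, they fail by a polynomial factor whenever $\theta>1/2$. For $\Delta^{1/(1+\delta)}\le P\le\Delta/4$ the optimal cost is $\Theta(\sqrt{\Delta/P})$, as for a dense matrix with $\Delta$ entries. We also multiply a preprocessed symmetric $N\times N$ matrix by a vector in $N^2+o(N^2)$ operations, additions included.

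**Keywords:** Communication lower bounds · Bilinear algorithm · Kronecker product · Rank expansion · Convolution · Tensor contraction

## 1 Introduction

Moving a word between processors costs far more than operating on it, and communication lower bounds tell us when an implementation cannot be improved. Most such bounds concern a fixed computation. Graph methods fix the dependency DAG [1, 2, 3]. The framework of Solomonik, Demmel, and Hoefler [4] fixes only the products of a bilinear algorithm and allows the additions to be reorganized. Ju, Zhang, and Solomonik [5] extended it to nested algorithms by bounding the *rank expansion* of a Kronecker product, that is, the least rank of a given number of its columns.

Two of the applications in [5] involve algorithms that use the fewest possible products, at least to leading order. They are nested Toom-Cook for multidimensional convolution, and the symmetry preserving algorithms [6] for matrix-vector-like tensor contractions. In both cases the lower bound can be polynomially larger than the cost of a dense problem with equally many products. Related bounds appear in [4, 7]. These results suggest that multiplications saved by structure must be paid for in communication. Since the products are held fixed, they do not say whether a different algorithm could avoid the payment.

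We study this question when the large operand is known in advance and stays in place, as a matrix does in an iterative solver. The problem is then to apply a structured matrix with $\Delta$ independent entries to a vector. The answer turns out to depend on storage. If exactly $\Delta$ words are stored, the rank expansion bounds hold for all straight-line algorithms, even with recomputation and nonlinear preprocessing. If slightly more is stored, they fail. Table 1 summarizes the results.

**Table 1.** Words communicated per processor with a preprocessed large operand, for large $P$ and $\Delta/P$. Here $\beta=\min\{\Delta/P,P^\delta\}$. The exponent $\theta$ is $\log\nu/\log(2\nu-1)$ for convolution with mode length $\nu$, and $\max(s,v)/(s+v)$ for contracting a symmetric tensor of order $s+v$ over $v$ indices.

| Algorithms | Storage | Communication | Source |
|---|---|---|---|
| Nested Toom-Cook, symmetry preserving | | $\Omega((\Delta/P)^\theta)$ | [4, 5] |
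| All straight-line algorithms | $\Delta$ | $\Omega((\Delta/P)^\theta)$ | Cor. 15, 17 |
| New algorithm | $(1+O(\beta^{-1/2}))\Delta$ | $O((\Delta/P)^\theta/\beta^{\theta-1/2})$ | Cor. 15, 17 |
| Best straight-line algorithm, $P\ge\Delta^{1/(1+\delta)}$ | unrestricted | $\Theta(\sqrt{\Delta/P})$ | Cor. 15, 17 |

The upper bounds come from a general theorem. Any nested bilinear algorithm whose two inputs are shorter than its rank can be turned into dense blocks with almost no increase in the number of products. Within a $b\times b$ block, $b^2$ products use only $b$ linear forms from each input. The theorem also removes the extra additions of the symmetry preserving algorithms. Finally, it applies to the closing example of [5], without free preprocessing. For fast memory size $M\le N^\delta$, we keep the fourfold saving in products of that example and reduce its sequential communication from $\Omega(N^5/M^{1/3})$ to $O(N^5/M^{1/2})$.

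The construction borrows from fast rectangular matrix multiplication. Its basic step is the generalization of Schönhage's identity [8] that underlies the speedup theorems of Coppersmith and Winograd [9] and Strassen [10], recently revisited by Alman and Li [11]. We use it to show that a sum of exponentially many evaluations of a nested algorithm needs essentially as many products as one evaluation. For outer products, statements of this kind go back to Brockett and Dobkin [12] and Coppersmith [13]. Alman and Vassilevska Williams [14] and Lee [15] work with pruned powers of Schönhage's identity, and Lee obtains rank $O(N^2)$ for thin matrix products.

For general algorithms, the speedup theorems concern asymptotic rank and so disregard factors $2^{o(n)}$. Such a factor would erase the savings from symmetry. We avoid it by separating the levels of the identity with cosets of a linear code, in the manner of the quantum codes of Calderbank and Shor [16].

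The results are asymptotic. The constants $\delta$ are very small, arithmetic is exact, and we do not count messages. Section 3 states the general theorems, Sections 4 and 5 prove them, and Section 6 contains the applications.

## 2 Notation, Definitions, and Preliminaries

### 2.1 Notational Conventions

We work over a field $\mathbb F$ of characteristic zero and write $[n]=\{1,\dots,n\}$. Implied constants may depend on the base algorithm or on the orders of the tensors, but not on $n$, $N$, $P$, or block sizes.

For bilinear maps, $f\le g$ means that $f(x,y)=L_3\,g(L_1x,L_2y)$ for some linear maps $L_1,L_2,L_3$. We write $L\cdot f$ for $L$ independent copies of $f$ and $f\otimes g$ for the Kronecker product. The relation $\le$ is transitive and is preserved by both operations.

Let $E_D(x,y)=x^Ty$ be the inner product of length $D$, and let $O_{b_1,b_2}(x,y)=xy^T$ be the $b_1\times b_2$ outer product. Thus $E_1$ is one multiplication, $E_D\otimes E_{D'}=E_{DD'}$, and $f\otimes E_D$ is a sum of $D$ evaluations of $f$.

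### 2.2 Bilinear Algorithms and Structured Matrices

A bilinear algorithm $(A,B,C)$ of rank $R$ has $A\in\mathbb F^{m_A\times R}$ and $B\in\mathbb F^{m_B\times R}$. It computes $C\,T(x,y)$, where
$$T(x,y)=(A^Tx)\odot(B^Ty)$$
and $\odot$ is the entrywise product. Its $n$-fold nesting is $(A^{\otimes n},B^{\otimes n},C^{\otimes n})$. Pairing the products with a third operand $z$ gives $z^TT^{\otimes n}(x,y)=x^TH_n(z)y$, where
$$H_n(z)=A^{\otimes n}\operatorname{diag}(z)\,(B^{\otimes n})^T .$$
The matrix $C$ only restricts $z$ to the row space of $C^{\otimes n}$. Our upper bounds hold for all $z$.

We call the algorithm *minimal* if its outputs span an $R$-dimensional space of bilinear forms. The matrices $H_n(z)$ that arise then form a space of dimension $R^n$.

### 2.3 Communication Cost with a Preprocessed Operand

A *structured matrix* is a linear map $z\mapsto H(z)$ from $\mathbb F^\Delta$ to matrices. We write $m$ for the larger of the two matrix dimensions.

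**Definition 1.** An *algorithm for $H$ on $P$ processors* has two phases.

1. Each processor stores some words, which are rational functions of $z$. Their total number is the *storage*.
2. The entries of a vector $y$ are distributed, at most $\lceil m/P\rceil$ per processor. The processors run a straight-line program of messages and local operations $+,-,\times,/$. It may use constants that do not depend on $z$ or $y$. At the end they hold the entries of $H(z)y$, again at most $\lceil m/P\rceil$ per processor.

The *communication cost* is the largest number of words sent and received by one processor in the second phase.

Recomputation is allowed, and the products are not prescribed. A dense square matrix with $\Delta$ entries has cost $O(\sqrt{\Delta/P})$ by the usual two-dimensional distribution.

**Lemma 2.** *Suppose a linear map can be applied with $\Sigma$ operations, and each processor holds at most $\kappa\ge1$ of its inputs and outputs. Then it can be applied with $O(\Sigma/P+\kappa)$ operations and words of communication per processor.*

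*Proof.* Insert copy gates so that every value is used at most twice. There are now $O(\Sigma+P\kappa)$ gates, each with $O(1)$ wires. Assign them evenly to the processors. ∎

## 3 Summary of General Results

Our main result puts a nested algorithm into block diagonal form.

**Theorem 3.** *Let $m_A,m_B<R$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds for all large $n$ and all positive integers $b_1,b_2$ with $b_1b_2\le2^{\delta n}$. There are matrices $U,V$ independent of $z$, and $b_1\times b_2$ matrices $Z_1,\dots,Z_Q$ linear in $z$, with*
$$H_n(z)=U\operatorname{diag}(Z_1,\dots,Z_Q)\,V^T,\qquad Q\,b_1b_2\le(1+2^{-\delta n})R^n .$$
*The matrices $U$ and $V^T$ can be applied with $O(Qb_1)$ and $O(Qb_2)$ operations. The blocks can be computed from $z$ with $O(R^{(1+\varepsilon)n})$ operations.*

Giving one block to each processor leads to the following algorithm.

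**Theorem 4.** *Let $m_A,m_B<R$ and $\theta=\max\{1/2,\log_Rm_A,\log_Rm_B\}$. There is $\delta\in(0,1-\theta]$ with the following property. Let $\Delta=R^n$, $1\le P\le\Delta$, and $\beta=\min\{\Delta/P,P^\delta\}$. Then $H_n$ has an algorithm with linear preprocessing in which*

1. *each processor stores at most $(1+O(\beta^{-1/2}))\Delta/P$ words and uses each of them in one multiplication;*
2. *each processor performs $O(\Delta/P)$ operations;*
3. *the communication cost is $O\big((\Delta/P)^\theta/\beta^{\theta-1/2}\big)$.*

For lower bounds we replace the sets of columns in the definition of rank expansion by subspaces of the operand.

**Definition 5.** A structured matrix $H$ has *subspace expansion* $\theta\in(0,1]$ if, for every subspace $\mathcal Z\subseteq\mathbb F^\Delta$, the rows of the matrices $H(z)$, $z\in\mathcal Z$, span a space of dimension at least $(\dim\mathcal Z)^\theta$. We use the same term if this holds for the transpose of $H$.

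**Theorem 6.** *Let $H$ be injective. Every algorithm for $H$ with communication cost $w$ satisfies*
$$w+\lceil m/P\rceil\ \ge\ \sqrt{\Delta/P}. \tag{1}$$
*If $H$ has subspace expansion $\theta$ and the storage is at most $(1+\eta)\Delta$, where $0\le\eta\le1/2$, then also*
$$w+\lceil m/P\rceil\ \ge\ \frac{(\Delta/4P)^\theta}{\max\{1,\lceil2\eta P\rceil\}^{1-\theta}} . \tag{2}$$

For $\Delta^{1/(1+\delta)}\le P\le\Delta/4$, Theorem 4 has $\beta=\Delta/P$, and $P\ge\Delta^\theta\ge m$. Together with (1), this shows that **in this range the optimal cost is $\Theta(\sqrt{\Delta/P})$ for every minimal algorithm with $m_A,m_B<R$.**

## 4 Dense Blocks from Nested Algorithms

The proof of Theorem 3 has two parts. A long inner product lets one bilinear map simulate another with the same number of outputs (Section 4.1). A nested algorithm can supply such an inner product at almost no cost (Sections 4.2–4.4).

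### 4.1 Simulation with an Inner Product

The following observation is standard.

**Lemma 7.** *Let $f$ and $g$ be bilinear maps whose first inputs have lengths $m$ and $m'$. Suppose $f$ has $r$ outputs and $g$ has at least $r$ linearly independent outputs. Then $f\le g\otimes E_{mm'}$.*

*Proof.* Write $f_k=x^TF_ky$ and $g_k=x^TG_ky$, with $G_1,\dots,G_r$ independent. Choose a linear map $\mathcal L$ on matrices with $\mathcal L(G_k)=F_k$. Each row of $\mathcal L(G)$ is a linear function of the rows of $G$, so
$$\mathcal L(G)=\sum_{i\in[m],\,j\in[m']}e_ie_j^T\,G\,Y_{ij}$$
for some matrices $Y_{ij}$. Hence $f_k(x,y)=\sum_{i,j}g_k(x_ie_j,Y_{ij}y)$. ∎

### 4.2 Separated Labels

The next lemma provides labels that keep many computations from interfering with one another.

**Lemma 8.** *Let $q$ be prime, $1\le\ell\le k$, and $n\ge k+\ell$. Put $\mathcal V=\sum_{i\le\ell}\binom ni q^i$, and let $D$ be a positive integer with $4q^2\mathcal V^4D<q^k$. There are nonempty sets of words $\mathcal W_{S,d}\subseteq\mathbb F_q^S$, for $S\subseteq[n]$ with $k\le|S|\le k+\ell$ and $d\in[D]$, such that*

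*(i) a uniformly random word of $\mathcal W_{S,d}$ is uniformly distributed on any $\ell$ positions;*

*(ii) if $\omega\in\mathcal W_{S,d}$ and $\omega'\in\mathcal W_{S',d'}$ agree on $k$ positions of $S\cap S'$, then $(S,d,\omega)=(S',d',\omega')$.*

*Proof.* Choose $h$ with $2\mathcal V<q^h\le2q\mathcal V$, and take a random $h\times(k+\ell)$ matrix over $\mathbb F_q$. Some $\ell$ of its columns are dependent with probability at most $\mathcal Vq^{-h}<1/2$. Some nontrivial combination of its rows has weight at most $\ell$ with probability at most $q^h\mathcal Vq^{-k-\ell}<1/2$. So there is a linear code $\mathcal C$ of size $q^h$ that is uniform on any $\ell$ positions, and whose distinct words agree on fewer than $k$ positions.

Let $\mathcal C_S$ be obtained by assigning the first $|S|$ coordinates of $\mathcal C$ to the elements of $S$. Every coset of $\mathcal C_S$ satisfies (i), and it satisfies (ii) for two of its own words.

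We choose the sets $\mathcal W_{S,d}$ one at a time, as cosets of $\mathcal C_S$. A conflict with an earlier choice involves a pair $(S',d')$ and a $k$-element set $I\subseteq S\cap S'$. Since $S\setminus I$ and $S'\setminus I$ have at most $\ell$ elements, there are at most $\mathcal V^2D$ such triples. For each triple, a random coset causes a conflict with probability at most $|\mathcal C|^2q^{-k}$. The total is at most $4q^2\mathcal V^4Dq^{-k}<1$, so a valid coset exists. ∎

### 4.3 Lengthening an Inner Product

We need a notation for amortized reductions. For families of bilinear maps indexed by $k$, write
$$f_k\preceq\lambda_k\cdot g_k$$
if there are constants $c,\gamma>0$ with the following property. For all large $k$ there are positive integers $L\le2^{ck}$ and $L'\le(1+2^{-\gamma k})\lambda_kL$ such that $L\cdot f_k\le L'\cdot g_k$. We may tensor both sides with any family. We may also compose a fixed number of such relations, multiplying the factors $\lambda_k$.

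**Lemma 9.** *Let $\rho\ge1$ be an integer with $\operatorname{rank}(AB^T)\le\rho$, and let $q$ be a prime with $4\rho\le q\le R-m_A-m_B$. Put $a=4R+1$. There are positive integers $\sigma_k\le\rho^{2k}$ such that*
$$T^{\otimes ak}\otimes E_{2^k\sigma_k}\ \preceq\ R^{ak}\cdot E_{\sigma_k}.$$

*Proof.* *Step 1. One level.* The standard pairing between $\ker B$ and $\ker A$ in $\mathbb F^R$ has rank at least $R-m_A-m_B$. Hence there are $\Phi,\Psi\in\mathbb F^{R\times q}$ with
$$B\Phi=0,\qquad A\Psi=0,\qquad \Phi^T\Psi=I_q .$$
We index their columns by $\mathbb F_q$. Define a bilinear map $G$ with inputs $(x,u)$ and $(y,v)$ and outputs
$$G_i=(A^Tx+\Phi u)_i\,(B^Ty+\Psi v)_i\quad(i\in[R]),\qquad G_*=u^Tv .$$
Then $G_*=\sum_iG_i-x^TAB^Ty$. So $G\le R\cdot E_1\oplus E_\rho$, and only the output $G_*$ uses the summand $E_\rho$.

*Step 2. Many levels.* Put $n=(a+1)k$ and $\ell=\lfloor\gamma k\rfloor$, where $\gamma\in(0,1)$ is a small constant. Let $\sigma_k=\rho^{k+\ell}$ and $D=2^k\sigma_k$. Since $\mathcal V\le(enq/\ell)^\ell$, we can fix $\gamma$ so that $\mathcal V^4\rho^\ell\le2^{k/2}$ for large $k$. Then
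$$4q^2\mathcal V^4D\le4q^2\,2^{k/2}(2\rho)^k<q^k,$$
so Lemma 8 applies.

The outputs of $G^{\otimes n}$ are indexed by words over $[R]\cup\{*\}$. Exactly $c_j=\binom njR^{n-j}$ of these words have $j$ stars. By Step 1, an output with at most $k+\ell$ stars involves only summands of $(R\cdot E_1\oplus E_\rho)^{\otimes n}$ that use $E_\rho$ at most $k+\ell$ times. Hence all these outputs can be computed from $\sum_{j\le k+\ell}c_j$ copies of $E_{\sigma_k}$.

*Step 3. Separating the inputs.* For each $S\subseteq[n]$ with $k\le|S|\le k+\ell$ and each $d\in[D]$, take inputs $x_{S,d},y_{S,d}$ of $T^{\otimes(n-|S|)}$. Place them in the tensor positions outside $S$. Put
$$F_S=\sum_{d\in[D]}T^{\otimes(n-|S|)}(x_{S,d},y_{S,d}).$$
In the positions of $S$ we use the $u$ and $v$ coordinates, and place there the vector $\xi_{S,d}=\sum_{\omega\in\mathcal W_{S,d}}e_\omega$. We evaluate $G^{\otimes n}$ at
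$$\hat x=\sum_{S,d}x_{S,d}\otimes\xi_{S,d},\qquad \hat y=\sum_{S,d}|\mathcal W_{S,d}|^{-1}\,y_{S,d}\otimes\xi_{S,d}.$$

Consider an output whose stars form a set $I$ with $k\le|I|\le k+\ell$, and whose other letters are $i=(i_t)_{t\notin I}$. Because $G_*=u^Tv$, a term $(S,d,\omega)$ of $\hat x$ and a term $(S',d',\omega')$ of $\hat y$ contribute only if $I\subseteq S\cap S'$ and $\omega,\omega'$ agree on $I$. By Lemma 8(ii) the two triples are then equal.

The positions of $S\setminus I$ contribute the factor $\prod_{t\in S\setminus I}\Phi_{i_t\omega_t}\Psi_{i_t\omega_t}$. There are at most $\ell$ of them. By Lemma 8(i), the average of this factor over $\omega$ is $\prod_{t\in S\setminus I}\kappa_{i_t}$, where $\kappa_i=(\Phi\Psi^T)_{ii}/q$. This average does not depend on $d$. The output therefore equals
$$\sum_{S\supseteq I,\ |S|\le k+\ell}\Big(\prod_{t\in S\setminus I}\kappa_{i_t}\Big)\,F_S\big[(i_t)_{t\notin S}\big].$$
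The term $S=I$ is $F_I[i]$, and all other terms involve larger sets. So we can solve linearly for all the $F_S$, in order of decreasing $|S|$. We have shown that
$$\bigoplus_{j=k}^{k+\ell}\binom nj\cdot\big(T^{\otimes(n-j)}\otimes E_D\big)\ \le\ \Big(\sum_{j\le k+\ell}c_j\Big)\cdot E_{\sigma_k}. \tag{3}$$

*Step 4. Counting.* Take $R^\ell$ copies of (3), and use $T^{\otimes(n-k)}\le R^{j-k}\cdot T^{\otimes(n-j)}$. Since $n-k=ak$, we obtain $L\cdot(T^{\otimes ak}\otimes E_D)\le L'\cdot E_{\sigma_k}$, where
$$L\,R^{ak}=R^\ell\sum_{j=k}^{k+\ell}c_j,\qquad L'=R^\ell\sum_{j=0}^{k+\ell}c_j .$$
Here $L=2^{O(k)}$. For $j\le2k$ we have $c_{j-1}/c_j=jR/(n-j+1)\le1/2$. Thus $\sum_{j<k}c_j\le2^{-\ell}c_{k+\ell}$, and $L'\le(1+2^{-\ell})R^{ak}L$. ∎

### 4.4 Removing the Initial Inner Product

Lemma 9 needs an inner product to start from, unless $\rho=1$. We obtain it from an outer product, for which $\rho=1$, and later convert that outer product into useful work.

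**Proposition 10.** *Let $m_A,m_B<R$. There is $\delta_0>0$ such that, for all large $n$ and all $D\le2^{\delta_0n}$, the map $T^{\otimes n}\otimes E_D$ can be computed with at most $(1+2^{-\delta_0n})R^n$ products.*

*Proof.* Any level may be evaluated directly, using $T\le R\cdot E_1$. So we may replace $T$ by a fixed power and assume $R\ge10\max\{m_A,m_B\}$. Put $\rho=\min\{m_A,m_B\}$. Bertrand's postulate gives a prime $q\in[4\rho,8\rho]$, so Lemma 9 applies. Using it $t$ times, for any fixed $t$, gives
$$T^{\otimes tak}\otimes E_{2^{tk}\sigma_k}\ \preceq\ R^{tak}\cdot E_{\sigma_k}. \tag{4}$$

Let $O=O_{R,R}$, computed with its $R^2$ products. For this algorithm $AB^T$ is the all-ones matrix, so Lemma 9 applies with $\rho=1$ and $q=5$. We use it with a constant multiple of $k$ in place of $k$. As $\sigma_k=2^{O(k)}$, there is a positive integer $h$ with
$$O^{\otimes hk}\otimes E_{\sigma_k}\ \preceq\ R^{2hk}\cdot E_1 . \tag{5}$$

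The map $O^{\otimes hk}$ has $R^{2hk}$ independent outputs, so Lemma 7 gives $T^{\otimes2hk}\le O^{\otimes hk}\otimes E_{R^{3hk}}$. Fix $t$ with $2^t\ge2R^{3h}$, and put $a'=2h+ta$. By (4) and (5),
$$T^{\otimes a'k}\otimes E_{2^k}\ \le\ O^{\otimes hk}\otimes T^{\otimes tak}\otimes E_{2^{tk}}\ \preceq\ R^{tak}\cdot\big(O^{\otimes hk}\otimes E_{\sigma_k}\big)\ \preceq\ R^{a'k}\cdot E_1 .$$

Let $L\le2^{ck}$, $L'$, and $\gamma$ witness the composed relation, and take $k=\lfloor n/(a'+c+1)\rfloor$. Evaluating $n-a'k$ levels directly leaves $R^{n-a'k}\ge2^kL$ independent copies of $T^{\otimes a'k}\otimes E_{2^k}$. We compute them in groups of $L$, with
$$\lceil R^{n-a'k}/L\rceil\,L'\le(1+2^{-k})(1+2^{-\gamma k})R^n$$
products. Since $k=\Theta(n)$, the claim follows. ∎

### 4.5 Proof of the Blocking Theorem (Theorem 3)

Fix $\lambda<1$ with $\lambda\ge1-\varepsilon$ and $R^\lambda\ge\max\{m_A,m_B\}$. Write $n=n_0+n_1+n_2$, where $n_0=\lceil\lambda n\rceil$ and $n_2=\lceil\mu n\rceil$. Choose the constant $\mu>0$ so small that $2R^{2n_2}\le2^{\delta_0n_1}$ for large $n$. We take $\delta$ small compared with $\mu$ and $\delta_0(1-\lambda-\mu)$.

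*Step 1. Blocking $n_1+n_2$ levels.* Let $Q_2=\lceil R^{n_2}/(b_1b_2)\rceil$. The map $Q_2\cdot O_{b_1,b_2}$ has at least $R^{n_2}$ independent outputs, and its first input has length at most $2R^{n_2}$. By Lemma 7,
$$T^{\otimes n_2}\le(Q_2\cdot O_{b_1,b_2})\otimes E_D,\qquad D=2R^{2n_2}.$$
Proposition 10 gives $T^{\otimes n_1}\otimes E_D\le Q_1\cdot E_1$ with $Q_1\le(1+2^{-\delta_0n_1})R^{n_1}$. Hence $T^{\otimes(n_1+n_2)}\le Q'\cdot O_{b_1,b_2}$ for $Q'=Q_1Q_2$, and
$$Q'b_1b_2\le(1+2^{-\delta_0n_1})R^{n_1}(R^{n_2}+b_1b_2)\le(1+2^{-\delta n})R^{n_1+n_2}.$$
Pairing the outputs with $z$ turns this reduction into a factorization
$$H_{n_1+n_2}(z)=U'\operatorname{diag}(Z_1,\dots,Z_{Q'})\,V'^T,$$
with blocks linear in $z$.

*Step 2. The remaining levels.* Split $z$ into $R^{n_0}$ slices and apply Step 1 to each. This gives the stated factorization with
$$U=A^{\otimes n_0}\otimes U',\qquad V=B^{\otimes n_0}\otimes V',\qquad Q=R^{n_0}Q' .$$

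To apply $V^T$, first apply $I\otimes V'^T$, treating $V'$ as dense. This takes $O(Q'b_2m_B^n)$ operations. Then apply $(B^T)^{\otimes n_0}$ to $Q'b_2$ vectors, one level at a time. Each vector takes $O(\sum_tR^tm_B^{n_0-t})=O(R^{n_0})$ operations. Since $m_B^n\le R^{n_0}$, the total is $O(Qb_2)$. The same steps in reverse order apply $U$ in $O(Qb_1)$ operations.

Finally, the blocks are obtained by applying one dense linear map to each slice of $z$. This takes $O(R^{n_0}R^{2(n-n_0)})=O(R^{(1+\varepsilon)n})$ operations. ∎

## 5 Communication Bounds

### 5.1 Proof of the Upper Bound (Theorem 4)

We prove a slightly more general statement, which we need for tensor contractions. Theorem 4 is the case $A_j=A^{\otimes j}$, $B_j=B^{\otimes j}$.

**Proposition 11.** *Let $m_A,m_B<R$ and $\theta\in[1/2,1)$. For $j\ge0$, let $A_j,B_j$ have $R^j$ columns and $O(R^{\theta j})$ rows, and suppose $A_j$ and $B_j^T$ can be applied with $O(R^j)$ operations. Suppose that, for all $j\le n$, the matrix $A_n$ consists of some of the rows of $A^{\otimes(n-j)}\otimes A_j$, and likewise for $B_n$. Then the conclusion of Theorem 4 holds for $A_n\operatorname{diag}(z)B_n^T$.*

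*Proof.* For $n=n'+j$, our matrix is a submatrix of
$$\sum_{i\in[R^j]}H_{n'}(z^{(i)})\otimes a_ib_i^T,$$
where $z^{(i)}$ are slices of $z$ and $a_i,b_i$ are the columns of $A_j,B_j$. Suppose $H_{n'}$ is factored into $O(P)$ blocks of size $b\times b$, and its outer factors can be applied with $O(Pb)$ operations. Distribute the block indices evenly. The owner of index $p$ stores $Z_p(z^{(i)})$ for all $i$.

The algorithm first applies $V^T\otimes I$. Each owner then applies $B_j^T$ to its $b$ vectors, multiplies by its blocks, and applies $A_j$. Finally the algorithm applies $U\otimes I$. The local work is $O(b^2R^j)$, and by Lemma 2 the communication cost is
$$O\big(bR^{\theta j}+\Delta^\theta/P\big). \tag{6}$$

First take $b=1$, with the factorization that defines $H_{n'}$, and let $n'$ be least with $R^{n'}\ge P$. This is the ordinary nested algorithm. It stores exactly $\Delta$ words, $O(\Delta/P)$ per processor, and has cost $O((\Delta/P)^\theta)$. This proves the claim when $\beta$ is bounded by a constant.

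Now let $\beta$ be large, and let $\delta_1$ be the constant of Theorem 3 for $\varepsilon=1$. Choose $\delta\le1-\theta$ with $R^\delta\le2^{\delta_1/2}$. Let $n'\le n$ be least with $R^{n'}\ge P\beta$, and put
$$b=\Big\lceil\sqrt{(1+2^{-\delta_1n'})R^{n'}/P}\,\Big\rceil=\Theta(\sqrt\beta).$$
Since $\beta\le R^{\delta n'}\le2^{\delta_1n'/2}$, the integer $n'$ is large and $b^2\le2^{\delta_1n'}$. Theorem 3 gives at most $P$ blocks, so each processor stores at most
$$b^2R^j\le(1+O(\beta^{-1/2}))\,\Delta/P$$
words. As $R^j\le\Delta/(P\beta)$, the first term of (6) is $O((\Delta/P)^\theta\beta^{1/2-\theta})$. The second term obeys the same bound, because $\beta^{\theta-1/2}\le P^{1-\theta}$. ∎

### 5.2 Proof of the Lower Bound (Theorem 6)

We extract a bilinear decomposition from an arbitrary algorithm. Truncated expansions are used in this way by Strassen [17], and mixed derivatives were used to bound communication by Abelson [18].

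**Lemma 12.** *Consider an algorithm for $H$ with communication cost $w$, in which processor $p$ stores $s_p$ words. There is a decomposition $H(z)=\sum_pH^{(p)}(z)$ such that*

*(i) the columns and rows of $H^{(p)}(z)$ lie in spaces $X_p$ and $Y_p$ that are independent of $z$ and have dimension at most $w+\lceil m/P\rceil$;*

*(ii) for each set $G$ of processors, there is a subspace of codimension at most $|G|w+\sum_{p\notin G}s_p$ on which $H^{(p)}=0$ for all $p\notin G$.*

*Proof.* Choose a point $(z_0,y_0)$ at which every word is defined. Run the algorithm at $(z_0+\epsilon z,\ y_0+\epsilon'y)$, modulo $\epsilon^2$ and $\epsilon'^2$. Each word $h$ becomes
$$h_0+\epsilon h_1(z)+\epsilon'h_2(y)+\epsilon\epsilon'h_{12}(z,y),$$
with $h_1,h_2$ linear and $h_{12}$ bilinear. Stored words and entries of $y$ have $h_{12}=0$. The $h_{12}$ parts of the outputs form the vector $H(z)y$.

In each operation, $h_1$ and $h_2$ are fixed linear combinations of the corresponding parts of the operands. The part $h_{12}$ is a fixed linear combination of the operands' $h_{12}$ parts, plus a *source term*. The source term is a combination of products $h'_1(z)h''_2(y)$, where $h',h''$ are operands. Source terms propagate linearly to the outputs. Let $H^{(p)}(z)y$ be the contribution of those created on processor $p$.

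On processor $p$, every $h_2$ lies in the span $Y_p$ of the $h_2$ parts of its entries of $y$ and of the words it receives. Every path from a source on $p$ to an output either passes through a first word sent by $p$, or stays on $p$ and ends at one of its outputs. Each sent word and each such output affects the result along one fixed vector. Let $X_p$ be the span of these vectors. This proves (i).

For (ii), require $h_1(z)=0$ for all words stored outside $G$ and all words sent by processors in $G$. By induction along the program, $h_1(z)=0$ for every word outside $G$. Hence all source terms outside $G$ vanish. ∎

*Proof of Theorem 6.* The image of $H$ lies in $\sum_pX_p\otimes Y_p$. Thus $\Delta\le P(w+\lceil m/P\rceil)^2$, which is (1).

If $w>\Delta/4P$, then (2) holds because $w+1\ge(\Delta/4P)^\theta$. Otherwise, let $G$ consist of the $\max\{1,\lceil2\eta P\rceil\}$ processors that store the most words. Then $\eta\le|G|/2P$, and the subspace of Lemma 12(ii) has dimension at least
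$$\Delta-\Big(1-\frac{|G|}P\Big)(1+\eta)\Delta-|G|w\ \ge\ |G|\Big(\frac\Delta{2P}-w\Big)\ \ge\ \frac{|G|\Delta}{4P}.$$
On this subspace, the rows of $H(z)$ lie in $\sum_{p\in G}Y_p$ and the columns lie in $\sum_{p\in G}X_p$. Subspace expansion gives
$$|G|\,(w+\lceil m/P\rceil)\ge(|G|\Delta/4P)^\theta,$$
which is (2). ∎

## 6 Applications

In both applications, the rows and columns are indexed by sets $\mathcal I,\mathcal J$ of integer vectors, and the $(I,J)$ entry is $\pm z_{I+J}$ with a fixed sign. We set $z_K=0$ if $K$ does not index a coordinate of $z$. For a set $\Gamma$ of coordinates of $z$, define its *shadow*
$$\partial\Gamma=\{J\in\mathcal J: I+J\in\Gamma\text{ for some }I\in\mathcal I\}.$$
The following leading term argument goes back to Macaulay [19].

**Lemma 13.** *If $|\partial\Gamma|\ge|\Gamma|^\theta$ for all $\Gamma$, then the matrix has subspace expansion $\theta$.*

*Proof.* Call the lexicographically largest index of a nonzero entry of a vector its leading index. The number of leading indices occurring in a subspace equals its dimension. Let $\Gamma$ be the set of leading indices of $\mathcal Z$. Lexicographic order is translation invariant. So if $z\in\mathcal Z$ has leading index $I+J$, then row $I$ of $H(z)$ has leading index $J$. The rows therefore span a space of dimension at least $|\partial\Gamma|$. ∎

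### 6.1 Convolution

Fix $\nu\ge2$, and let $\mathcal I=\mathcal J=\{0,\dots,\nu-1\}^n$. The multilevel Hankel matrix $H(z)=(z_{I+J})$ has $\Delta=(2\nu-1)^n$ independent entries. Reversing its columns gives a multilevel Toeplitz matrix. Moreover, $x^TH(z)y$ is the pairing of $z$ with the $n$-dimensional convolution of $x$ and $y$.

After a linear change of $z$, this matrix is $H_n$ for the Toom-$\nu$ algorithm. That algorithm is minimal, with $R=2\nu-1$ and $m_A=m_B=\nu$. Put $\theta=\log\nu/\log(2\nu-1)$, and note that $\theta>1/2$.

**Lemma 14.** *Every $\Gamma\subseteq\{0,\dots,2\nu-2\}^n$ satisfies $|\partial\Gamma|\ge|\Gamma|^\theta$.*

*Proof.* Let $n=1$. If $|\partial\Gamma|=\nu$, the claim follows from $\nu=(2\nu-1)^\theta$. Otherwise some $J_0$ is not in the shadow, so $\Gamma$ avoids $\{J_0,\dots,J_0+\nu-1\}$. Send $c\in\Gamma$ to $c$ if $c<J_0$, and to $c-\nu+1$ otherwise. This injects $\Gamma$ into $\partial\Gamma$.

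For $n>1$, let $\Gamma_c$ be the slice of $\Gamma$ with first coordinate $c$, and put $f_c=|\Gamma_c|^\theta$. The slice of $\partial\Gamma$ with first coordinate $J$ contains $\partial\Gamma_c$ whenever $0\le c-J<\nu$. We use induction, then the case $n=1$, and then Minkowski's inequality in $\ell^{1/\theta}$:
$$|\partial\Gamma|\ge\sum_J\max_{0\le c-J<\nu}f_c=\int_0^\infty\big|\partial\{c:f_c>t\}\big|\,dt\ge\int_0^\infty\big|\{c:f_c>t\}\big|^\theta\,dt\ge\Big(\sum_cf_c^{1/\theta}\Big)^\theta=|\Gamma|^\theta .\quad∎$$

**Corollary 15.** *For the multilevel Hankel matrix there are constants $\delta,c>0$ such that the following hold.*

*(i) For $c\le P\le\Delta/c$, the optimal cost with storage at most $(1+1/(2P))\Delta$ is $\Theta((\Delta/P)^\theta)$.*

*(ii) For $P\le\Delta$ and $\beta=\min\{\Delta/P,P^\delta\}$, cost $O((\Delta/P)^\theta/\beta^{\theta-1/2})$ is attained with $(1+O(\beta^{-1/2}))\Delta$ stored words and products.*

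*(iii) For $\Delta^{1/(1+\delta)}\le P\le\Delta/4$, the cost in (ii) is $\Theta(\sqrt{\Delta/P})$, which is optimal for any amount of storage.*

*Proof.* The lower bound in (i) follows from (2) and Lemmas 13 and 14. Indeed, $m=\Delta^\theta$, so $\lceil m/P\rceil\le\frac12(\Delta/4P)^\theta$ when $c$ is large. The ordinary nested algorithm attains this bound, as shown in the proof of Proposition 11. Parts (ii) and (iii) follow from Theorem 4 and (1). ∎

The quantity in (i) is $\nu^n/P^{\log_{2\nu-1}\nu}$. This is the parallel bound that [5] proves for the products of nested Toom-Cook.

### 6.2 Symmetric Tensor Contractions

Fix $s,v\ge1$, and put $r=s+v$ and $\theta=\max\{s,v\}/r$. Let $z$ be a symmetric or antisymmetric tensor of order $r$ and dimension $N$. It has $\Delta=(1+O(1/N))N^r/r!$ independent entries.

We contract $z$ over $v$ indices with a tensor of the same symmetry type. Up to a scaling of the second operand, this applies the matrix $H(z)=(z_{IJ})$. Its rows and columns are indexed by sorted tuples of lengths $s$ and $v$, which are strictly increasing in the antisymmetric case.

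To bring in a nested algorithm, we use the products of the symmetry preserving algorithm [6] on a cube. Let $N_0=2^r$ and $R=N_0^r$. The columns of the matrices $A_j,B_j$ are indexed by $i\in[N_0^j]^r$. Their rows are indexed by pairs $(\pi,I)$ and $(\pi,J)$, where $\pi$ is an $s$-element subset of $[r]$ with complement $\bar\pi$. The entries are
$$A_j[(\pi,I),i]=\mathbf 1[i_\pi=I],\qquad B_j[(\pi,J),i]=\mathbf 1[i_{\bar\pi}=J].$$

These matrices have $O(R^{\theta j})$ rows and $O(1)$ nonzeros per column. The matrices $A=A_1$ and $B=B_1$ have fewer than $R$ rows, since $\binom rs<N_0$. Write indices in base $N_0$. Then $A_n$ consists of those rows of $A^{\otimes(n-j)}\otimes A_j$ in which all factors use the same $\pi$, and likewise for $B_n$. Proposition 11 therefore applies to
$$K_n(\zeta)=A_n\operatorname{diag}(\zeta)B_n^T .$$
So does Theorem 3, since $K_n$ is a submatrix of $H_n$.

**Lemma 16.** *There is a constant $c$ such that the following holds for $c\le L_0\le\sqrt N$. The product $H(z)y$ reduces to $\Lambda=\Theta(L_0^r)$ products of matrices $K_n(\zeta)$ with vectors, where*
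$$\Delta\le\Lambda R^n\le(1+O(1/L_0))\,\Delta .$$
*The arrays $\zeta$ are linear in $z$ and can be computed with $O(\Delta)$ operations. Forming the vectors and combining the results takes $O(\Lambda R^{\theta n})$ operations.*

*Proof.* Let $n$ be largest with $N_0^n\le N/L_0$, and put $N'=N_0^n-1$.

*Step 1. All unfoldings of one cube.* Any array indexed by $[N']^r$ extends linearly to an array $\zeta$ on $[N'+1]^r$ whose sum along every axis-parallel line is zero. This is the centering device used in trilinear aggregation; see [20]. The $(\pi,\pi')$ block of $K_n(\zeta)$ has entries
$$\sum_i\zeta_i\,\mathbf 1[i_\pi=I]\,\mathbf 1[i_{\bar\pi'}=J].$$
If $\pi\ne\pi'$, a coordinate in $\pi'\setminus\pi$ is unconstrained, so this block vanishes. If $\pi=\pi'$, the block is the unfolding of $\zeta$ with row modes $\pi$. Thus one product with $K_n(\zeta)$ applies all $\binom rs$ unfoldings of the original array to independent vectors.

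*Step 2. Covering the tensor.* Split $[N]$ into $L=\lceil N/N'\rceil=\Theta(L_0)$ intervals of length $N'$, padding with zeros. Partition the rows and columns of $H(z)$ according to the intervals that contain their indices. Each resulting block is a submatrix of an unfolding of a cube of $z$.

The blocks whose $r$ intervals are distinct fall into $\binom Lr$ groups, according to their set of intervals. By symmetry, the blocks of one group are, up to sign, submatrices of the $\binom rs$ unfoldings of a single cube. They need only one product with $K_n$. We use a separate product for each of the other $O(L^{r-1})$ blocks.

Hence $\Lambda=\binom Lr+O(L^{r-1})$. Since $N'=\Omega(L_0)$ and $LN'\le(1+O(1/L_0))N$, we get $\Lambda R^n=\Lambda(N'+1)^r\le(1+O(1/L_0))\Delta$. The lower bound holds because the $\Lambda R^n$ entries of the arrays $\zeta$ determine $z$. The vectors are signed copies of parts of $y$, and the results are added, which gives the operation count. ∎

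**Corollary 17.** *For the symmetric or antisymmetric contraction above and large $N$, statements (ii) and (iii) of Corollary 15 hold, as does the lower bound in (i). Moreover, after linear preprocessing, the contraction can be computed with $(1+O(N^{-\delta}))\Delta$ stored words and $(2+O(N^{-\delta}))\Delta$ arithmetic operations in total.*

*Proof.* *Step 1. Lower bounds.* By transposing, we may assume $v\ge s$. Identify each sorted tuple with its vector of multiplicities, so that Lemma 13 applies. For a set $\Gamma$ of sorted $r$-tuples, every projection onto $v$ coordinates lies in $\partial\Gamma$. The Loomis-Whitney inequality [21], in its form for all $v$-coordinate projections $\Gamma_\pi$, states that
$$|\Gamma|^{\binom{r-1}{v-1}}\le\prod_{|\pi|=v}|\Gamma_\pi| .$$
Hence $|\partial\Gamma|\ge|\Gamma|^{v/r}$. Since $m=O(\Delta^\theta)$, Theorem 6 gives the lower bounds as in Corollary 15.

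*Step 2. Parallel algorithm.* The claim is trivial for bounded $P$. Otherwise apply Lemma 16 with $L_0=P^{1/(2r)}$. Give each of the $\Lambda=\Theta(\sqrt P)$ products its own group of $P_1=\lfloor P/\Lambda\rfloor=\Theta(\sqrt P)$ processors. Then
$$\Delta/P\le R^n/P_1\le\big(1+O(P^{-1/(2r)})\big)\Delta/P .$$
Apply Proposition 11 within each group. By Lemma 2, forming the vectors and combining the results costs $O(R^{\theta n}/P_1+1)$ words per processor, which is already accounted for in (6). This proves (ii), if we take $\delta$ to be at most $1/r$ and at most half the constant of Proposition 11. Part (iii) follows from (ii) and (1).

*Step 3. Operation count.* Apply Lemma 16 with $L_0=\sqrt N$. Apply Theorem 3 with the largest permitted $b_1=b_2=b$, so that $b=N^{\Omega(1)}$. The total number of operations is
$$\Lambda\big(2Qb^2+O(Qb)+O(R^{\theta n})\big)=(2+N^{-\Omega(1)})\Delta .$$
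The storage is $\Lambda Qb^2=(1+N^{-\Omega(1)})\Delta$. ∎

For $s=v=1$, we multiply a preprocessed symmetric matrix by a vector in $N^2+o(N^2)$ operations. The direct algorithm uses about $2N^2$. The symmetry preserving algorithm also uses about $2N^2$, since each of its $N^2/2$ products $z_{ij}(y_i+y_j)$ comes with three additions.

**Example 18.** The closing example of [5] is the contraction
$$c_{im}=\sum_{j,k,l}a_{ijkl}\,b_{jklm},$$
where $a$ is symmetric, $b$ is symmetric in $j,k,l$, and all dimensions equal $N$. The nested symmetry preserving algorithm uses $(1+o(1))N^5/24$ products, a quarter of the direct count. It is shown in [5] to need $\Omega(N^5/M^{1/3})$ transfers to and from a fast memory of size $M$.

Let $4\le M\le N^\delta$, with $\delta$ small. Apply Lemma 16 with $s=1$, $v=3$, and $L_0=\sqrt N$. Then apply Theorem 3 with $\varepsilon=1/8$ and square blocks of side $b_1=\lfloor\sqrt M/2\rfloor$. The preprocessing and the reduction of Lemma 16 take $O(N^{4.5})$ operations in total. Applying $U$ and $V^T$ for all $N$ values of $m$ takes $O(N^5/b_1)$ operations. Each of these operations needs $O(1)$ transfers.

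We load each block once and stream its $N$ vectors past it, which takes another $O(N^5/b_1)$ transfers. The algorithm therefore uses $(1+o(1))N^5/24$ products and $O(N^5/M^{1/2})$ transfers, preprocessing included. For this example, a few levels of Strassen's algorithm would also lower the product count. The saving here comes from symmetry alone, and the values of $m$ are never combined.

## 7 Conclusion

For multidimensional convolution and matrix-vector-like symmetric contractions with a preprocessed operand, the rank expansion bounds are a property of nonredundant storage. Under that restriction they hold for all straight-line algorithms. Once a vanishing fraction of extra words may be stored, they are beaten by a polynomial factor whenever $\theta>1/2$, with the same leading number of products. For sufficiently many processors, the cost falls to that of a dense matrix with the same number of independent entries, and this is optimal.

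Two gaps remain. For $P<\Delta^{1/(1+\delta)}$ we improve the exponent but do not determine it. Also, (2) gives the full lower bound only when the relative redundancy is $O(1/P)$, whereas our algorithms use redundancy $O(\beta^{-1/2})$. We do not know the exact tradeoff between these scales.
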